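\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of Stationary Point Convergence for the Accelerated Manifold Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The accelerated manifold proximal gradient method (AManPG) of Huang and Wei minimizes the sum of a smooth function and a convex function over a submanifold, as required in sparse principal component analysis. Its convergence theorem states that every accumulation point of the safeguard iterates is stationary. This paper gives a short proof. The one-point calculation that makes the line search terminate is applied at the accumulation point, and continuity does the rest. No uniform retraction estimate, descent lemma or limit of subgradients is needed, and the assumptions of compactness, coercivity and a Lipschitz gradient can be dropped. We also make explicit a bound on the line search parameter that the original proof uses tacitly, and show by an example that the theorem is false without it.
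\end{abstract}

\section{Introduction}

Sparse principal component analysis looks for directions that explain much of the variance of a data matrix $A$ while involving few variables. A penalized form of the model of Jolliffe et al.~\cite{JTU} minimizes $-\|AX\|_{\mathrm F}^2+\lambda\|X\|_1$ over the matrices $X\in\R^{n\times p}$ with orthonormal columns. This is an instance of
\begin{equation}\label{eq:problem}
\min F(x)=f(x)+g(x)\quad\text{subject to}\quad x\in\M,
\end{equation}
where $\M$ is an embedded submanifold of $\R^{n\times p}$, $f$ is smooth and $g$ is convex.

For the Stiefel manifold, Chen et al.~\cite{CMSZ} introduced the method ManPG, which solves a proximal subproblem on the tangent space and then backtracks along a retraction. Huang and Wei~\cite{HW} obtained AManPG by adding the momentum of FISTA~\cite{BT}, a weight in the subproblem and a periodic safeguard. Their main theorem \cite[Theorem~3.1]{HW} says that the safeguard iterates accumulate only at stationary points. Its proof has four stages.
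\begin{enumerate}
\item Strong convexity gives a decrease of the model along the search direction.
\item Two uniform retraction bounds \cite{BAC}, the descent lemma and Lipschitz constants transfer this decrease to $F$. This stage is imported from \cite[Lemma~5.2]{CMSZ}.
\item The step sizes are bounded from below, so the search directions tend to zero.
\item Normal components of subgradients are bounded, and the closedness of the subdifferential is applied to their limit.
\end{enumerate}
Later work has kept this structure. Wang and Yang \cite[Section~4.1]{WY} give a compact version for variable weights and a nonmonotone line search, in which the last stage is stated without details. Zheng et al.\ \cite[Section~3]{ZYMX} carry out all four stages for an inexact proximal linear method. He et al.~\cite{HLQP} allow noncompact manifolds, but still work with locally Lipschitz derivatives and second order retraction bounds.

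\emph{The contributions of this paper are as follows.} We prove the theorem of Huang and Wei from a single lemma about a single point: there, either the search direction vanishes and the point is stationary, or small steps pass the line search test strictly. Some such lemma is needed just to define the algorithm. We apply it at the accumulation point, where a strictly acceptable step would also be acceptable at nearby iterates and would decrease $F$ too much. This replaces the uniform estimates and the subgradient limit above, and requires only that $f$ be continuously differentiable. We also identify the condition $\sigma<\kappa/\mu$ on the parameters of the algorithm. It is missing from the statement in \cite{HW}, and we show that it cannot be omitted.

The underlying ideas are classical. Combining a closed direction map with strict descent goes back to Zangwill~\cite{Z}. Passing to the limit in the Armijo test at a fixed trial step is a device used by Fliege and Svaiter~\cite{FS}, by Bento et al.~\cite{BFO} for smooth problems on manifolds, and by Tanabe et al.~\cite{TFY} for Euclidean composite problems. The Euclidean counterpart of the theorem, with variable weights and no Lipschitz gradient, is found in the work of Tseng and Yun~\cite{TY}. What we add is the observation that this route works for subproblems on moving tangent spaces, where it makes the quantitative analysis of the retraction unnecessary.

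Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} recalls AManPG and proves the theorem. Section~\ref{sec:ex} contains the example, and Section~\ref{sec:con} concludes.

\section{Preliminaries on Manifold}\label{sec:pre}

The space $\R^{n\times p}$ carries the Frobenius inner product and norm. Let $\M$ be a smooth embedded submanifold, $\T_x\M$ its tangent space at $x$, and $\P_x$ the orthogonal projection onto $\T_x\M$. The map $x\mapsto\P_x$ is continuous: if $\M$ is locally the zero set of a submersion with Jacobian $J_x$, then $\P_x=I-J_x^T(J_xJ_x^T)^{-1}J_x$.

\begin{definition}[Retraction \cite{AMS}]
A retraction is a smooth map $(x,\eta)\mapsto R_x(\eta)$ from the tangent bundle to $\M$ such that $R_x(0)=x$ and, for each fixed $x\in\M$ and $\eta\in\T_x\M$,
\begin{equation}\label{eq:retr}
R_x(\alpha\eta)=x+\alpha\eta+o(\alpha)\quad\text{as }\alpha\to0.
\end{equation}
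\end{definition}

We use the following textbook facts about a convex function $h:\R^{n\times p}\to\R$ \cite[Theorems~10.4, 23.4, 23.8 and~27.4]{Roc}. It is locally Lipschitz and has a subgradient at every point. The subdifferential of a sum of such functions is the sum of their subdifferentials. A point of a linear subspace minimizes $h$ over that subspace if and only if some subgradient of $h$ at the point is orthogonal to the subspace.

For continuously differentiable $f$ and convex $g$, the Clarke subdifferential of $F$ is $\partial F=\nabla f+\partial g$ \cite[Sections~2.2--2.3]{Cla}. As in \cite{CMSZ,HW}, a point $x\in\M$ is called \emph{stationary} for \eqref{eq:problem} if
\[
0\in\P_x\,\partial F(x)=\P_x\bigl(\nabla f(x)+\partial g(x)\bigr).
\]

\section{The Accelerated Manifold Proximal Gradient Method}\label{sec:alg}

Fix $\mu>0$. Given a point $x\in\M$ and a symmetric weight $W$ that is positive definite on $\T_x\M$, the \emph{search direction} for $(x,W)$ is the unique solution of
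\begin{equation}\label{eq:sub}
\min_{\eta\in\T_x\M}\ \ell(x,W,\eta),\qquad
\ell(x,W,\eta)=\inner{\nabla f(x)}{\eta}+\frac1{2\mu}\inner{\eta}{W\eta}+g(x+\eta).
\end{equation}
Since $\eta$ is tangent, replacing $\nabla f(x)$ by the Riemannian gradient $\P_x\nabla f(x)$ does not change the subproblem. Neither does replacing $W$ by $\P_xW\P_x$, so we regard each weight as an operator on $\R^{n\times p}$ that vanishes on the normal space.

Algorithm~\ref{alg} combines Algorithms~1 and~2 of \cite{HW}. In it, $\eta_x$ denotes the search direction for $(x,W_x)$, where $W_x$ is the weight chosen at $x$. As in \cite{HW}, the inverse retraction is taken to be defined whenever it is called. The momentum steps play no role in the proof.

\begin{algorithm}[ht]
\caption{AManPG with its safeguard}\label{alg}
\begin{algorithmic}[1]
\Require $x_0\in\M$, $\mu>0$, $\sigma>0$, $\nu\in(0,1)$, an integer $N\ge1$
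\State $y_0=z_0=x_0$, $t_0=1$
\For{$k=0,1,\dots$}
\If{$N$ divides $k$}
\State Let $\alpha$ be the first of $1,\nu,\nu^2,\dots$ with $F(R_{z_k}(\alpha\eta_{z_k}))\le F(z_k)-\sigma\alpha\|\eta_{z_k}\|^2$
\State If $F(R_{z_k}(\alpha\eta_{z_k}))<F(x_k)$, restart with $x_k=y_k=R_{z_k}(\alpha\eta_{z_k})$ and $t_k=1$
\State $z_{k+N}=x_k$
\EndIf
\State $x_{k+1}=R_{y_k}(\eta_{y_k})$, \quad $t_{k+1}=\bigl(1+\sqrt{1+4t_k^2}\bigr)/2$
\State $y_{k+1}=R_{x_{k+1}}\bigl(\tfrac{1-t_k}{t_{k+1}}R_{x_{k+1}}^{-1}(x_k)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

Write $\tilde z_i=z_{iN}$, and let $W_i$, $\eta_i$ and $\alpha_i$ be the weight, direction and accepted step size of the safeguard at $\tilde z_i$. The safeguard keeps the better of two points, one of which has passed the line search test. Therefore
\begin{equation}\label{eq:decrease}
F(\tilde z_{i+1})\le F(\tilde z_i)-\sigma\alpha_i\|\eta_i\|^2.
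\end{equation}

\subsection{Convergence analysis}

Fix $0<\kappa\le\tilde\kappa$. We call $W$ \emph{admissible at $x$} if $\kappa\P_x\preceq W\preceq\tilde\kappa\P_x$, that is, if its eigenvalues on $\T_x\M$ lie in $[\kappa,\tilde\kappa]$.

\begin{assumption}\label{as:fg}
On $\R^{n\times p}$, $f$ is continuously differentiable and $g$ is finite and convex.
\end{assumption}

\begin{assumption}\label{as:W}
Each $W_i$ is admissible at $\tilde z_i$.
\end{assumption}

\begin{assumption}\label{as:sigma}
The line search parameter satisfies $\sigma<\kappa/\mu$.
\end{assumption}

The first two assumptions are among those of \cite{HW}, which also requires that $\M$ be compact, $F$ coercive, $\nabla f$ Lipschitz with constant $L$, and $\mu\le1/L$. The third is not stated there, but a restriction on $\sigma$ is used. Termination of the line search is deduced from a decrease $\bar\beta\alpha\|\eta\|^2$ \cite[Lemma~3.2]{HW}, which presupposes $\sigma\le\bar\beta$. Section~\ref{sec:ex} shows that both termination and the theorem can fail when $\sigma=\kappa/\mu$. Assumption~\ref{as:sigma} holds for the ManPG rule $\kappa=1$, $\sigma=1/(2\mu)$, and for the values $\sigma=10^{-4}$, $\mu=1$, $\kappa=0.1$ used with the diagonal weight in \cite{HW}.

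\begin{lemma}\label{lem}
Suppose Assumptions~\ref{as:fg} and~\ref{as:sigma} hold. Let $W$ be admissible at $x\in\M$, and let $\eta$ be the search direction for $(x,W)$.
\begin{enumerate}
\item If $\eta=0$, then $x$ is stationary.
\item If $\eta\ne0$, then $F(R_x(\alpha\eta))<F(x)-\sigma\alpha\|\eta\|^2$ for all sufficiently small $\alpha>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By optimality in \eqref{eq:sub}, there is $s\in\partial g(x+\eta)$ with
\[
\P_x\bigl(\nabla f(x)+s+\tfrac1\mu W\eta\bigr)=0.
\]
For $\eta=0$ this is the first item. In general, the inner product with $\eta$ gives $\inner{\nabla f(x)+s}{\eta}\le-\frac\kappa\mu\|\eta\|^2$. For $0<\alpha\le1$, convexity gives
\[
g(x+\alpha\eta)-g(x)\le\alpha\bigl(g(x+\eta)-g(x)\bigr)\le\alpha\inner{s}{\eta}.
\]
Since $f$ is differentiable and $g$ is Lipschitz near $x$, it follows from \eqref{eq:retr} that
\[
F(R_x(\alpha\eta))-F(x)=\alpha\inner{\nabla f(x)}{\eta}+g(x+\alpha\eta)-g(x)+o(\alpha)
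\le-\frac\kappa\mu\,\alpha\|\eta\|^2+o(\alpha).
\]
The second item follows because $\sigma<\kappa/\mu$.
\end{proof}

In particular, every line search terminates; when $\eta=0$, it accepts $\alpha=1$.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:fg}--\ref{as:sigma}, every accumulation point $z_*\in\M$ of $\{\tilde z_i\}$ satisfies
\[
0\in\P_{z_*}\partial F(z_*).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:decrease}, the values $F(\tilde z_i)$ are nonincreasing. They accumulate at $F(z_*)$, so they converge, and \eqref{eq:decrease} gives
\begin{equation}\label{eq:zero}
\alpha_i\|\eta_i\|^2\to0.
\end{equation}
From now on, $i$ runs through a subsequence with $\tilde z_i\to z_*$.

We first pass to the limit in the subproblem. Take any $s_0\in\partial g(0)$. Inserting $g(y)\ge g(0)+\inner{s_0}{y}$ into $\ell(\tilde z_i,W_i,\eta_i)\le\ell(\tilde z_i,W_i,0)=g(\tilde z_i)$ gives $\frac{\kappa}{2\mu}\|\eta_i\|^2\le C(1+\|\eta_i\|)$, with $C$ independent of $i$. So $\{\eta_i\}$ is bounded, as is $\{W_i\}$, and we may assume that $\eta_i\to\eta_*$ and $W_i\to W_*$. Because $\P_{\tilde z_i}\to\P_{z_*}$, the vector $\eta_*$ is tangent and $W_*$ is admissible at $z_*$. For each $v\in\T_{z_*}\M$, letting $i\to\infty$ in
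\[
\ell(\tilde z_i,W_i,\eta_i)\le\ell(\tilde z_i,W_i,\P_{\tilde z_i}v)
\]
gives $\ell(z_*,W_*,\eta_*)\le\ell(z_*,W_*,v)$. Thus $\eta_*$ is the search direction for $(z_*,W_*)$.

Suppose $\eta_*\ne0$. By Lemma~\ref{lem}, some fixed trial step $\nu^j$ satisfies
\[
F(R_{z_*}(\nu^j\eta_*))<F(z_*)-\sigma\nu^j\|\eta_*\|^2.
\]
By continuity of $F$ and $R$, this strict inequality also holds at $(\tilde z_i,\eta_i)$ for large $i$. Backtracking stops at the first acceptable step, so $\alpha_i\ge\nu^j$ for these $i$. As $\|\eta_i\|\to\|\eta_*\|>0$, this contradicts \eqref{eq:zero}. Hence $\eta_*=0$, and $z_*$ is stationary by Lemma~\ref{lem}.
\end{proof}

When $\M$ is compact, as in \cite{HW}, accumulation points exist and all of them lie in $\M$. The proof in \cite{HW} relies on the property $\inf_i\alpha_i>0$. Any run with this property is covered by our argument for every $\sigma>0$: then \eqref{eq:zero} gives $\eta_*=0$ at once, and the first item of Lemma~\ref{lem} does not involve $\sigma$.

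\section{Necessity of the Bound on the Line Search Parameter}\label{sec:ex}

This section is not needed for Theorem~\ref{thm}. It shows that Assumption~\ref{as:sigma} is a necessary correction to the original statement.

\begin{proposition}
There is an instance that satisfies all the stated hypotheses of \cite[Theorem~3.1]{HW}, with $\sigma=\kappa/\mu$, in which every line search terminates and $\{\tilde z_i\}$ converges to a point that is not stationary.
\end{proposition}

\begin{proof}
Let $\M\subset\R^2$ be a smooth simple closed curve containing the segment $[-4,4]\times\{0\}$, which we identify with $[-4,4]$. Let $R$ be the exponential map, so that $R_x(\eta)=x+\eta$ whenever both $x$ and $x+\eta$ lie in the segment. Take
\[
f(x)=\tfrac12\|x\|^2,\quad g=0,\quad L=\mu=N=1,\quad \nu=\tilde\kappa=\tfrac12,\quad \sigma=\kappa=\tfrac14,\quad x_0=1.
\]
At $\theta\in(0,1]$ with weight $w\in[\frac14,\frac12]$, the search direction is $-\theta/w$. The trial points $(1-\alpha/w)\theta$ lie in $[-3,1]$, and the line search test reads
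\begin{equation}\label{eq:test}
\frac{\theta^2}{2}\Bigl(1-\frac\alpha w\Bigr)^2\le\frac{\theta^2}{2}-\frac{\alpha\theta^2}{4w^2},
\qquad\text{that is,}\qquad\alpha\le2w-\tfrac12.
\end{equation}
Define
\[
a_i=2^{-i-3},\qquad w_i=\tfrac14+\tfrac12a_i,\qquad\theta_0=1,\qquad\theta_{i+1}=(1-a_i/w_i)\theta_i.
\]
Since $\sum_i a_i/w_i<4\sum_i a_i=1$, the $\theta_i$ decrease strictly to a limit $\theta_*\ge1-\sum_i a_i/w_i>0$. Use the weight $w_i$ at $\theta_i$ and the weight $\frac12$ elsewhere. By \eqref{eq:test}, the line search at $\theta_i$ accepts $\alpha=a_i$ and reaches $\theta_{i+1}$.

We claim that iteration $k$ starts with $z_k=\theta_k$ and $\|x_k\|\ge\theta_k$. This is true for $k=0$. If it is true for $k$, then $F(\theta_{k+1})<F(x_k)$, so the safeguard restarts and sets $x_k=y_k=z_{k+1}=\theta_{k+1}$ and $t_k=1$. The next step gives $x_{k+1}=(1-1/w_{k+1})\theta_{k+1}$, whose norm exceeds $\theta_{k+1}$ because $w_{k+1}<\frac12$. This proves the claim. Hence $\tilde z_i=\theta_i\to\theta_*$, whereas $\P_{\theta_*}\nabla f(\theta_*)=\theta_*\ne0$.
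\end{proof}

With the constant weight $w=\frac14$ in the same example, \eqref{eq:test} rejects every $\alpha>0$, and the first line search never ends.

\section{Conclusion and future directions}\label{sec:con}

Stationary point convergence of AManPG follows from two facts: limits of search directions are search directions, and a strict Armijo inequality survives small perturbations. The argument uses the retraction only through \eqref{eq:retr} and continuity. It uses the algorithm only through \eqref{eq:decrease} and the backtracking rule, so it applies unchanged to ManPG and to any other acceleration with the same safeguard.

The proof gives no rate. The uniform estimates that it avoids remain the natural tool for complexity bounds such as those in \cite{CMSZ,WY,ZYMX}. It would be interesting to see how far the argument shortens the analysis of inexact subproblem solvers and nonmonotone line searches.

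\end{document}
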